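# Waiting time exponents for the Barabási queuing model with context-dependent priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barabási's queuing model ranks tasks on one fixed scale and gives the waiting time exponents 1 and 3/2. Here each task also has a position on a $k$-dimensional torus, and its priority is reduced by its distance to a context drawn afresh at every step. Priorities, positions and contexts are independent and uniform. For every $k\ge1$ and every degree of randomness $0<1-p<1$, we prove that the waiting time tail of long lists decays as $\tau^{-1/(k+1)+o(1)}$, once the fraction $1-p$ of tasks whose waits diverge with the list length is set aside. The exponent is therefore $\alpha=1+1/(k+1)$, which gives an infinite sequence of classes $3/2,\,4/3,\,5/4,\dots$ tending to 1. It depends neither on $p$ nor on the norm or strength of the distance term. The proof rests on a bound for local avalanches that improves itself under iteration.

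## I. INTRODUCTION

The time that people take to answer a letter or an e-mail has a broad distribution, commonly fitted by a power law $P(\tau)\sim\tau^{-\alpha}$. Barabási attributed this to the execution of tasks in order of priority [1]. The data have been sorted into two universality classes, $\alpha=1$ and $\alpha=3/2$ [2].

The Barabási queuing model (BQM) keeps a list of $L$ tasks with random priorities. One task is executed per step: the best one with probability $p$, and a random one otherwise. A new task then takes its place. The exponent 1 appears in the singular limit $p\to1$ [3]. Anteneodo [4] solved the master equation for the number of priorities above a threshold, for all $L$ and $p$. For long lists with $0<p<1$, she found the critical threshold $1-p$, observed $\alpha=3/2$ numerically, and related this value to the avalanches at that threshold. The same random walk exponent occurs in queues of variable length [5] and in invasion percolation on a tree [6].

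Other exponents have been obtained from power-law input [7], from priorities that vary with age [8], and from interacting agents [9]. In these models a task is described by a single priority. However, one task may be better than another in one respect and worse in another, so that their order depends on circumstances. The number of tasks above a threshold is then no longer a Markov chain. Grinfeld, Knight and Wade [10] proposed a process of this kind, driven by a partial order, and left its analysis open. We know of no determination of $\alpha$ for a long list with multidimensional priorities. Here we determine it for the following model.

Let $\mathbb T=\mathbb R^k/\mathbb Z^k$ and $q=1-p$. A task is a pair $(x,y)$, uniform on $[0,1]\times\mathbb T$, consisting of a priority and a position. At step $t$ a uniform *context* $\theta_t\in\mathbb T$ is drawn. With probability $p$ the step is *deliberate*, and the task with the highest *score*
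$$
x-D(y-\theta_t) \tag{1}
$$
is executed. Otherwise a uniformly chosen task is executed. A new task $(x_t,y_t)$ is then added. All draws are independent. Ties have probability zero and go to the older task. For $D=0$ this is the BQM.

The cost $D:\mathbb T\to[0,\infty)$ is continuous, with $D(0)=0$. We assume that, for some $\kappa>0$, the sets $U_h=\{z:D(z)<h\}$ have volume
$$
c\,h^\kappa\le |U_h|\le C h^\kappa ,\qquad 0<h\le2 . \tag{2}
$$
We call $D$ a *distance* if
$$
D(z)=\min_{m\in\mathbb Z^k}g(z+m), \tag{3}
$$
where $g$ is convex, positively homogeneous of degree one, and positive away from the origin. Any positive multiple of any norm qualifies. A distance is Lipschitz, obeys the triangle inequality, and has $\kappa=k$.

This includes a rule for weighing $d=k+1$ criteria. Suppose that a task has attributes $v_i=x+y_i$ and is judged by its weakest attribute relative to current demands $\theta_i$, where $\sum y_i=\sum\theta_i=0$. Its score $\min_i(v_i-\theta_i)$ equals $x-g(y-\theta)$ with $g(z)=\max_i(-z_i)$. Equation (3) imposes periodic boundary conditions on the $k$ trade-off directions.

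The list converges in total variation to a unique steady state, because $L$ random executions in a row can renew it completely. In that state, let $W$ be the number of steps that a new task waits, and put
$$
G_L(\tau)=\mathbb P_L(W>\tau,\ x>q).
$$

**Theorem.** *Let $k\ge1$ and $0<p<1$, and assume (2). For fixed $\tau$, $\mathbb P_L(W>\tau)-G_L(\tau)\to q$ as $L\to\infty$. Moreover, the following bounds hold for all integers $\tau\ge1$.*

*(a) If $D$ is a distance, then for every $\eta>0$*
$$
c\,[\tau\log(2\tau)]^{-\frac1{k+1}}\le\liminf_{L\to\infty}G_L(\tau)\le\sup_LG_L(\tau)\le C_\eta\,\tau^{-\frac1{k+1}+\eta}. \tag{4}
$$

*(b) For any cost satisfying (2),*
$$
c\,\tau^{-\frac1\kappa}\le\liminf_{L\to\infty}G_L(\tau)\le\sup_LG_L(\tau)\le C\,\tau^{-\frac1{\kappa+2}}. \tag{5}
$$

Throughout, $c$ and $C$ are positive constants that may depend on $p$, $k$, $D$ and the exponents in use, but on nothing else. We define $\alpha$ through the tail, $G=\tau^{1-\alpha+o(1)}$. Part (a) then says that
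$$
\alpha=1+\frac1{k+1},
$$
or $\alpha=1+1/d$ for the rule with $d\ge2$ criteria. For $k\ge2$, an arbitrarily weak distance term destroys the 3/2 law. Part (b) shows that the decay lies strictly between the two classical laws for every cost with $\kappa>2$.

The value of $\alpha$ has a simple explanation. A task with priority $q+h$ needs a step at which no score exceeds $q+h$. Such steps have frequency about $h$, and a fraction $h^k$ of them have a context close enough to the task. This suggests a wait of $h^{-(k+1)}$, to be compared with the random walk time $h^{-2}$. A similar competition between spacing and fluctuations is known in optimal matching [11] and in dynamic matching with designed policies [12]. Here the rule is prescribed, and the main difficulty is to prove that the rare favorable steps do not cluster.

In Sec. II we derive exact relations that take the place of the master equation. In Sec. III we reduce the theorem to a bound on local avalanches, which is proved in Sec. IV. Section V contains closing remarks.

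## II. EXACT RELATIONS

Following Ref. [4], we concentrate on the tasks above a threshold. The *inputs* of step $t$ are the coin that decides whether it is deliberate, the context $\theta_t$, and the new task.

For $0\le\delta\le p/2$, define the *$\delta$-queue*, driven by the same inputs as the list. It is empty at time 0, admits only tasks with $x>q+\delta$, and executes nothing at non-deliberate steps. At a deliberate step it executes its best task if that task's score exceeds $q+\delta$. Otherwise the deliberate step is called *idle*.

Write $A_t$ for the content after step $t$. The *height* of a task is $x-q-\delta$. The *level* $u_t$ of a deliberate step is the excess of the executed score over $q+\delta$, with $u_t=0$ at an idle step.

We need three comparisons. The first is the usual one-discrepancy property of greedy matching (compare Ref. [13]).

**Lemma 1.**

*(i) Suppose that two copies of the $\delta$-queue hold $A\subset A'$ at some time and receive the same inputs afterwards. Then the inclusion persists, the levels of the first never exceed those of the second, and at most $|A'\setminus A|$ steps are idle for the first only.*

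*(ii) Changing the inputs of one step adds or removes at most six elements of the set $\mathcal I=\{(t,\theta_t):t\text{ idle}\}$.*

*(iii) Let $\delta\le\delta'$. At all times, the $\delta'$-queue contains every task of the $\delta$-queue with $x>q+\delta'$. It also contains every such task of the list, provided that the list starts with all priorities at most $q$.*

*Proof.* (i) If the larger queue idles, so does the smaller. If it executes a common task, so does the smaller. If it executes one of its extra tasks, the smaller queue either executes another task or idles. The number of extra tasks stays the same in the first case and falls by one in the second.

(ii) After the modified step, each of the two contents exceeds their intersection by at most two tasks. By (i), the later idle steps of each are those of a queue started from the intersection, with at most two omitted. This accounts for at most four elements. The modified step accounts for at most two more.

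(iii) Use induction on time. Suppose that the $\delta'$-queue executes $v$. A task with a higher score would have $x>q+\delta'$, so if it were in the other system it would also be in the $\delta'$-queue. Hence $v$, if present in the other system, is best there and is executed too. ∎

Now tag the task added at step $t_0$, with height $\zeta>0$ and position $y$. Let $u'_t$ be the levels of the $\delta$-queue from which this task is omitted. The two queues make the same moves until the tagged task is executed. This happens at the first deliberate step $t>t_0$ at which
$$
\xi_t:=u'_t+D(y-\theta_t)<\zeta . \tag{6}
$$
The primed queue is independent of $(\zeta,y)$ and has the law of the $\delta$-queue conditioned on $x_{t_0}\le q$. Thus any event concerning its levels and contexts has at most $1/q$ times its probability in the $\delta$-queue.

The counterpart of the probability $P_0$ of Ref. [4] is
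$$
f_\delta(t,h)=\mathbb P(\text{step }t\text{ is deliberate and }u_t\le h). \tag{7}
$$
If we empty the queue at some time, we obtain a fresh copy that is independent of the earlier inputs. By Lemma 1(i), this copy stays inside the original. As in Loynes' argument [14], it follows that $f_\delta(t,h)$ is nonincreasing in $t$.

The number of executions up to step $N$ is the number of admitted tasks minus $|A_N|$. Admissions have probability $p-\delta$, so
$$
\sum_{t\le N}f_\delta(t,0)=\delta N+\mathbb E|A_N|,
\qquad\text{and hence}\qquad f_\delta(t,0)\ge\delta\ \text{ for all }t. \tag{8}
$$
For distances, small positive levels can also be controlled.

**Lemma 2.** *If $D$ is a distance, then for $0<h\le2$*
$$
f_\delta(t,h)\le\delta+\frac{\mathbb E|A_t|}{t}+Ch\log(4/h). \tag{9}
$$

*Proof.* For each point of $\mathbb T$, choose the representative in $\mathbb R^k$ that minimizes $g$, breaking ties lexicographically. These representatives form a fundamental domain $Z$, on which $D=g$. For $0\le\lambda\le1$ and $m\in\mathbb Z^k$, subadditivity gives
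$$
g(z+m)-g(z)\le g(\lambda z+m)-g(\lambda z).
$$
So if $\lambda z+m$ were preferred to $\lambda z$, then $z+m$ would be preferred to $z$. Therefore $Z$ is star-shaped about the origin.

Fix the content before a deliberate step, and a task $v$ in it with position $y$ and height $\zeta$. Suppose that $v$ is executed for the context $y-z$, with $z\in Z$. Moving the context to $y-\lambda z$ raises the score of $v$ by $(1-\lambda)g(z)$. By the triangle inequality, no other score rises by more. Hence the set of $z\in Z$ for which $v$ is executed is star-shaped.

On each ray, this set is an interval on which $g$ runs from 0 to some $R\le\zeta$, and the volume element is proportional to $g^{k-1}dg$. For $h<\zeta$, a level at most $h$ requires $g\ge\zeta-h\ge R(1-h/\zeta)$. This occupies a fraction at most $1-(1-h/\zeta)^k\le kh/\zeta$ of the volume.

The context is uniform and independent of the content. Thus, given the content and given that $v$ is executed, the level is at most $h$ with probability at most $\min(1,kh/\zeta)$. Each task is executed at most once, so the expected number of steps $s\le t$ with $0<u_s\le h$ is at most
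$$
t\int_0^1\min(1,kh/\zeta)\,d\zeta\le C\,t\,h\log(4/h).
$$
Adding (8) and using monotonicity in $t$ gives (9). ∎

## III. WAITING TIME DISTRIBUTION

In Ref. [4], an avalanche is the interval between successive times at which no priority exceeds the threshold. We use a local version. A *local avalanche* at $y$ is the interval between successive idle steps of the $\delta$-queue with $D(y-\theta_t)<\delta$. Put
$$
V_\delta(T)=\sup_{t\ge0}\ \mathbb P\big(\text{no idle step }s\in(t,t+T]\text{ has }D(y-\theta_s)<\delta\big).
$$
This does not depend on $y$. The emptying argument shows that the probability is nondecreasing in $t$, so the supremum is also the limit as $t\to\infty$.

Throughout this section we assume that, for some $\gamma>1$,
$$
V_\delta(T)\le\frac{C\delta^{-\gamma}}{T}\qquad\text{for all }0<\delta\le p/2,\ T\ge1. \tag{A$_\gamma$}
$$

Consider a task of priority $q+z$, with $0<z\le p$. It may be in a $\delta$-queue with $\delta\le z/2$, or in the list started with all priorities at most $q$. If it waits more than $s$ steps, then by Lemma 1(iii) it does so in the $z/2$-queue, where its height is $z/2$. By (6), the corresponding primed queue then has no idle step with $D(y-\theta_t)<z/2$ during those $s$ steps. Hence
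$$
\mathbb P(\text{wait}>s\mid z,y)\le\min\big(1,V_{z/2}(s)/q\big)\le C\min(1,z^{-\gamma}/s). \tag{10}
$$
Integrating over $z$, and letting the list reach its steady state, we obtain
$$
\sup_LG_L(\tau)\le C\tau^{-1/\gamma}. \tag{11}
$$
For the $\delta$-queue, we count the tasks with $z<2\delta$ in full and obtain
$$
\mathbb P(\text{admitted, wait}>s)\le C(\delta+s^{-1/\gamma}),
\qquad \frac{\mathbb E|A_t|}{t}\le C(\delta+t^{-1/\gamma}). \tag{12}
$$
The second bound follows by summing the first over arrival times. If $D$ is a distance, Lemma 2 now gives
$$
f_\delta(t,h)\le C\big(\delta+t^{-1/\gamma}+h\log(4/h)\big). \tag{13}
$$

For the lower bounds we compare the list with the 0-queue. Consider the probability that the task of step $t_0$ is admitted to the 0-queue and waits there more than $\tau$ steps. By Lemma 1(i) it is nondecreasing in $t_0$. Call its limit $G^*(\tau)$.

**Lemma 3.** *Assume (A$_\gamma$). For fixed $\tau$, $\mathbb P_L(x\le q,\ W\le\tau)\to0$ as $L\to\infty$, and $\liminf_LG_L(\tau)\ge G^*(\tau)$.*

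*Proof.* Each step removes one task and adds one. Hence, in the steady state, a task is executed deliberately with probability $p$.

The probability that a task has $x>q$ and is executed at random is at most $G_L(s)+s/L$, for any $s$. By (11), this tends to zero if $s=\lceil\sqrt L\rceil$. Since $\mathbb P(x>q)=p$, the probability that a task has $x\le q$ and is executed deliberately also tends to zero. A random execution within $\tau$ steps has probability at most $\tau/L$. This proves the first claim.

Next fix $0<\eta<q$. Given $\theta_t$, each of the previous $s$ arrivals independently has a fixed positive probability of satisfying $q-\eta/2<x\le q$ and $D(y-\theta_t)<\eta/2$. By the first claim, all such arrivals are still in the list with probability tending to one. Letting $L\to\infty$ and then $s\to\infty$, we find that the best score at a given step exceeds $q-\eta$ with probability tending to one.

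Now run the stationary list and the initially empty 0-queue for $n=t_0+\tau$ steps. The queue stays inside the list until the list executes a task $v$ that the queue keeps. At a random step, this requires choosing one of the at most $n$ new tasks, which has total probability at most $n^2/L$.

At a deliberate step, $v$ is also the best task of the queue, so its score must be at most $q$. The probability that some new task has a score in $(q-\eta,q]$ at some step up to $n$ is at most $n^2\eta$. The probability that the best score is at most $q-\eta$ at one of these steps tends to zero.

Letting $L\to\infty$ and then $\eta\to0$ shows that the inclusion holds for all $n$ steps with probability tending to one. Finally let $t_0\to\infty$. ∎

The first claim of Lemma 3 is the first assertion of the theorem.

It remains to bound $G^*$ from below. Let $0<h\le p$. By (6), a task of height at most $h$ can be executed at step $t$ only if that step is deliberate, $u'_t<h$ and $D(y-\theta_t)<h$. Its height and position are independent of the primed queue. Summing over the $\tau$ steps after its arrival and letting $t_0\to\infty$ gives
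$$
G^*(\tau)\ge h\Big(1-\frac{\tau\,|U_h|}{q}\,\lim_{t\to\infty}f_0(t,h)\Big). \tag{14}
$$

For a general cost, use $f_0\le1$ and take $h=c\tau^{-1/\kappa}$ with $c$ small. The bracket is then at least $1/2$, which gives the lower bound in (5).

For a distance, (13) shows that the bracket is at least $1-C\tau h^{k+1}\log(4/h)$. Taking $h=c[\tau\log(2\tau)]^{-1/(k+1)}$ with $c$ small gives the lower bound in (4).

In view of (11), the theorem is reduced to two statements:

1. (A$_{\kappa+2}$) holds for every cost satisfying (2).
2. For distances, (A$_\gamma$) holds for every $\gamma>k+1$.

## IV. AVALANCHES

Fix $0<\delta\le p/2$ and $T\ge1$. Let $N$ be a multiple of $T$, and cut the first $N$ steps into windows of length $T$. We write $\langle\cdot\rangle$ for the average over the $N/T$ windows. For each window and each $m\in\mathbb Z^k$, define
$$
I(y)=\sum_{t\text{ idle}}\mathbf 1_{U_\delta}(y-\theta_t),
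\qquad
F_m=\sum_{t\text{ idle}}e^{-2\pi i\,m\cdot\theta_t},
$$
where both sums run over that window.

By translation invariance, the law of $I(y)$ does not depend on $y$. By (8), $\mathbb EI(y)\ge\delta T|U_\delta|$. The Fourier coefficients of $I$ are $\widehat U(m)F_m$, where $\widehat U(m)$ are those of $\mathbf 1_{U_\delta}$. Parseval's identity therefore gives
$$
\operatorname{Var}I(y)=\sum_m|\widehat U(m)|^2\operatorname{Var}F_m .
$$
Since $\langle\mathbb P(I(y)=0)\rangle\to V_\delta(T)$, Chebyshev's inequality yields
$$
V_\delta(T)\le\limsup_{N\to\infty}\frac{\sum_m|\widehat U(m)|^2\,\langle\operatorname{Var}F_m\rangle}{(\delta T|U_\delta|)^2}. \tag{15}
$$

The Efron–Stein inequality [15] states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_t\mathbb E|F-F^{(t)}|^2$, where $F^{(t)}$ has its $t$th variable resampled. We take the inputs of one step as one variable. By Lemma 1(ii), changing them alters the $F_m$ of all windows by amounts whose squared moduli sum to at most 36. Thus
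$$
\langle\operatorname{Var}F_m\rangle\le18\,T . \tag{16}
$$
As $\sum_m|\widehat U(m)|^2=|U_\delta|$, we get $V_\delta(T)\le18/(\delta^2|U_\delta|T)$. This is (A$_{\kappa+2}$), and part (b) is proved.

From now on $D$ is a distance. The exponent $k+2$ just obtained is too large by one, because (16) treats all wave numbers alike. The next lemma uses translation symmetry to bound a mode of high wave number by its sensitivity to small displacements. We write $|m|$ for the maximum norm.

**Lemma 4.** *Let $0<\beta\le1$ and $\rho(m)=\min(|m|,1/\delta)^\beta$. Let $F$ be a square-integrable function of independent uniform points $\omega_1,\dots,\omega_n\in\mathbb T$ such that, for all $a$,*
$$
F(\omega_1+a,\dots,\omega_n+a)=e^{-2\pi i\,m\cdot a}F(\omega_1,\dots,\omega_n).
$$
*Let $F^{j,\varepsilon}$ be its value after $\omega_j$ alone is moved by an independent uniform vector in $[-\varepsilon,\varepsilon]^k$. Then*
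$$
\rho(m)\,\mathbb E|F|^2\le2\sum_\varepsilon\varepsilon^{-\beta}\sum_{j=1}^n\mathbb E|F^{j,\varepsilon}-F|^2, \tag{17}
$$
*where $\varepsilon$ runs over those of the numbers $1,\frac12,\frac14,\dots$ that are at least $\delta$.*

*Proof.* With $a$ uniform in $[-\varepsilon,\varepsilon]^k$, put
$$
\psi(r)=\sum_\varepsilon\varepsilon^{-\beta}\,\mathbb E|e^{2\pi i\,r\cdot a}-1|^2,\qquad r\in\mathbb Z^k .
$$
For $r\ne0$, choose the term with $1/\varepsilon\le\min(|r|,1/\delta)<2/\varepsilon$. For this term, $|\mathbb Ee^{2\pi i\,r\cdot a}|\le(2\pi|r|\varepsilon)^{-1}\le\frac12$. Hence $\psi(r)\ge\varepsilon^{-\beta}\ge\rho(r)/2$. The inequality $\psi\ge\rho/2$ also holds at $r=0$.

Expand $F$ in a Fourier series on $\mathbb T^n$. The right side of (17) equals
$$
2\sum_{r_1,\dots,r_n}|\widehat F(r_1,\dots,r_n)|^2\sum_j\psi(r_j).
$$
By the symmetry of $F$, only terms with $\sum_jr_j=-m$ occur. The function $\rho$ is even and subadditive, so $2\sum_j\psi(r_j)\ge\sum_j\rho(r_j)\ge\rho(m)$ in each such term. ∎

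A small displacement can alter a decision only if the decision is close. Define the *margin* of an execution as the executed score minus the larger of $q+\delta$ and the best score of the other queued tasks. Let $\Lambda$ be a Lipschitz constant of $D$ for the maximum norm. Call an execution *$\varepsilon$-narrow* if its margin is at most $2\Lambda\varepsilon$. An avalanche bound limits the frequency of narrow executions.

**Lemma 5.** *Assume (A$_\gamma$) with $\gamma=k+1+\mu$ and $\mu>0$. Put $\beta=1/(1+\mu)$ and $\ell=\log(4/\delta)$. For $\delta\le\varepsilon\le1$, the task of any given step has an $\varepsilon$-narrow execution in the $\delta$-queue with probability at most $C\ell^2\varepsilon^\beta$.*

*Proof.* Let $h_1=\varepsilon^\beta\ge\delta$ and $S=\lceil\delta^{-\gamma}\rceil$. Heights in $(0,h_1]$ have probability at most $h_1$. By (12), waits longer than $S$ have probability at most $C\delta$. Both contributions are within the claimed bound.

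Divide the remaining heights into intervals $(h,2h]$, with $h=2^jh_1<p-\delta$. Suppose that the task of step $t_0$ has height $\zeta\in(h,2h]$ and is narrowly executed at step $t_0+s$. By (6), three conditions must hold:

1. $\xi_t>h$ at every deliberate step $t\in(t_0,t_0+\lfloor s/2\rfloor]$.
2. Step $t_0+s$ is deliberate, $u'_{t_0+s}\le2h$, and $D(y-\theta_{t_0+s})<2h$.
3. $0<\zeta-\xi_{t_0+s}\le2\Lambda\varepsilon$.

The first two conditions and the sequence $\xi$ do not involve $\zeta$. Integrating over $\zeta$, the third therefore contributes a factor at most $2\Lambda\varepsilon$.

The first condition implies that a task of height $h$ would wait more than $\lfloor s/2\rfloor$ steps. We apply (10) with $z=\delta+h\ge2\delta$. The probability is at most $C\min(1,h^{-\gamma}/s)$, a bound that is trivial for $s=1$.

For the second condition, empty the primed queue after step $t_0+\lfloor s/2\rfloor$. This can only lower its levels, so the condition also holds for the emptied queue. That queue is independent of the earlier inputs, which determine the first condition. By translation invariance, its conditional probability of satisfying the second condition is
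$$
|U_{2h}|\,f_\delta(\lceil s/2\rceil,2h)\le Ch^k(s^{-1/\gamma}+h\ell),
$$
where we used (13) and $\delta\le h$.

The interval $(h,2h]$ thus contributes at most
$$
C\varepsilon h^k\sum_{s\le S}\min(1,h^{-\gamma}/s)\,(s^{-1/\gamma}+h\ell).
$$
Split the sum at $s=h^{-\gamma}$. The terms with $s^{-1/\gamma}$ sum to at most $Ch^{1-\gamma}$. Those with $h\ell$ sum to at most $C\ell^2h^{1-\gamma}$, since $\log S\le C\ell$. The contribution is therefore at most $C\ell^2\varepsilon h^{-\mu}$. Summing over $h=2^jh_1$ gives $C\ell^2\varepsilon h_1^{-\mu}=C\ell^2\varepsilon^\beta$. ∎

We now combine the two lemmas, under the assumption of Lemma 5. Move one of the $2N$ variables $y_t,\theta_t$ by an independent uniform vector in $[-\varepsilon,\varepsilon]^k$. The original and modified runs have the same law, and each score changes by at most $\Lambda\varepsilon$.

If a position $y_t$ is moved, the two runs make the same decisions until that task is executed in one run and not in the other. That execution is $\varepsilon$-narrow. So the probability that $\mathcal I$ changes is at most twice the probability in Lemma 5.

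If a context $\theta_t$ is moved, $\mathcal I$ can change only if step $t$ is idle in one of the runs, or executes different tasks in the two runs. In the latter case the original execution is $\varepsilon$-narrow. By (8) and (12), the expected number of idle steps up to $N$ is at most $C\delta N$ when $N\ge\delta^{-\gamma}$. The expected number of narrow executions is bounded by summing Lemma 5 over the tasks.

Since $\delta\le\varepsilon^\beta$, it follows for $N\ge\delta^{-\gamma}$ that
$$
\sum_{j=1}^{2N}\mathbb P(\text{moving variable }j\text{ changes }\mathcal I\text{ up to step }N)\le CN\ell^2\varepsilon^\beta . \tag{18}
$$

Translating all positions and contexts together leaves every decision unchanged. Lemma 4 therefore applies to each $F_m$, conditionally on the coins and priorities. Sum (17) over the windows, and use Lemma 1(ii) and (18). There are at most $C\ell$ values of $\varepsilon$, so
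$$
\langle\operatorname{Var}F_m\rangle\le\frac{C\,T\ell^3}{\min(|m|,1/\delta)^\beta},\qquad m\ne0 . \tag{19}
$$

We insert this into (15). For $m=0$ we use (16). For $|m|\le1/\delta$ we use $|\widehat U(m)|\le C\delta^k$, and for the remaining modes we use $\sum_m|\widehat U(m)|^2\le C\delta^k$. Because $\beta<1\le k$, the numerator of (15) is at most
$$
CT\ell^3\Big(\delta^{2k}+\delta^{2k}\!\!\sum_{0<|m|\le1/\delta}\!\!|m|^{-\beta}+\delta^{k+\beta}\Big)\le CT\ell^3\delta^{k+\beta}.
$$
Consequently,
$$
V_\delta(T)\le\frac{C\ell^3\,\delta^{-(k+2-\beta)}}{T},
\qquad k+2-\beta=k+1+\frac{\mu}{1+\mu}. \tag{20}
$$

Thus (A$_{k+1+\mu}$) implies (A$_{k+1+\mu'}$) for every $\mu'>\mu/(1+\mu)$. The value $\mu=1$ was established above without further assumptions. The infimum $\mu_*$ of the admissible positive values therefore satisfies $\mu_*\le\mu_*/(1+\mu_*)$, which forces $\mu_*=0$. Hence (A$_\gamma$) holds for every $\gamma>k+1$, and the theorem is proved. ∎

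The continuum of contexts is essential. Suppose instead that positions and contexts are uniform on a finite subgroup of $\mathbb T$; the trivial subgroup gives the BQM. Then $U_\delta$ has probability bounded below, so (15) and (16) give (A$_2$). By (11) and (12), both $G_L(s)$ and $G^*(s)$ are at most $Cs^{-1/2}$.

In the 0-queue, $|A_t|$ is at least the number of admissions minus the number of deliberate steps, which is a centered random walk. Hence
$$
c\sqrt t\le\mathbb E|A_t|\le\sum_{s<t}G^*(s)\le C\sqrt\tau+t\,G^*(\tau).
$$
Taking $t$ to be a large multiple of $\tau$ gives $G^*(\tau)\ge c\tau^{-1/2}$. Lemma 3 applies unchanged, so $\alpha=3/2$ for every finite subgroup.

## V. FINAL COMMENTS

We have determined the waiting time exponent of long Barabási lists whose priorities are reduced by the distance to a uniform context on a $k$-dimensional torus. The critical threshold $1-p$ of Ref. [4] is unchanged. The random walk exponent 3/2 persists for $k=1$ and is replaced by $1+1/(k+1)$ for larger $k$. The two classical values are thus the ends of an infinite sequence, obtained at fixed $p$ with a memoryless rule and no power-law input.

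Several points remain open. The theorem bounds the tail and does not give asymptotics for the individual probabilities $\mathbb P(W=\tau)$. It does not identify the factor $\tau^{o(1)}$, nor prove that $G_L(\tau)$ converges as $L\to\infty$.

For a cost growing like a general power of the distance, we conjecture $\alpha=1+1/\max(2,\kappa+1)$, but have proved only (5). Finally, the proof uses translation invariance and the comparisons of Lemma 1. It does not cover nonuniform contexts, or the process of Ref. [10], which chooses uniformly among the undominated elements.
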